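\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\CI}{\operatorname{CI}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{\Large The Value of an Untrusted Exposure Mapping\\ in Rollout Experiments with Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If treatment effects are monotone, a possibly misspecified exposure mapping gives a one-sided bound on the mean outcome under full treatment. We construct two-sided intervals for the case where treated units seed cascades on an unknown network, and treatment is rolled out irreversibly to a fixed fraction $\rho<1$ of $N$ units. We assume that outcomes are bounded and do not drift, and that no treatment has Shapley value above a known constant $K$. Coverage holds in finite samples for every mapping. If the mapping uses neighborhoods of size at most $d\le K$ and misses an unknown amount $\delta$ of the effect, then up to logarithmic factors the expected length is at most
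\[
\sqrt{d/N}+K/N+\delta^{1-\gamma}(K/N)^{\gamma},\qquad \gamma=\frac1\pi\arcsin\frac{\rho}{2-\rho}.
\]
For coverage above $(1+\rho)/2$, no adaptive rollout improves on this in the worst case by more than logarithmic factors. If we assume only diminishing returns, the last term becomes $\delta$. If we assume only monotonicity, valid intervals cannot shrink uniformly even when the mapping is correct.
\vskip.5cm
\noindent{\bf Keywords}: causal inference, interference, exposure mapping, cascades, staggered rollout, adaptive confidence intervals, minimax rate
\end{abstract}

\section{Introduction}

Many experiments on social networks are run in order to predict what would happen if everyone were treated. The usual tool for this extrapolation is an exposure mapping, which lists the treatments that matter to each unit \citep{aronow2017}. Such a list is hard to trust when influence can cascade, since a single unreported tie may connect a unit to a distant part of the population. In general the mapping cannot be validated by a specification test \citep{gao2026}, and without any restriction on interference the extrapolation is impossible \citep{basse2018}.

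\citet{choi2018}, building on \citet{choi2017}, proposed to use the mapping only as side information. If full treatment is best for every unit, then the units that the mapping calls exposed give a one-sided confidence bound, whether or not the mapping is right. That approach does not reveal how far the bound is from the truth, and under misspecification the gap persists as the experiment grows. It is natural to ask for more: an interval that is valid for every mapping, short when the mapping is right, and still shrinking when it is wrong.

We show that all three properties can be had when the benefit of treatment spreads by cascades and treatment is rolled out in waves. The network is unknown, and a cascade may reach a constant fraction of the population. We require that outcomes are bounded and do not drift between waves, and that no treatment has Shapley value above a known constant $K$. Table \ref{table: rates} gives the shortest attainable length as a function of the amount $\delta$ of misspecification. Our intervals attain these lengths without knowledge of $\delta$, a kind of adaptivity that valid confidence intervals often lack \citep{low1997}. We use more assumptions and more surveys than \citet{choi2018}. The first row of the table shows that some further assumption is unavoidable.

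\begin{table}[h!]
\begin{center}
\begin{tabular}{l|l}
Assumption on outcomes & Optimal expected length\\
\hline
Monotone & $1$\\
Diminishing returns & $\sqrt{d/N}+K/N+\delta$\\
Cascades & $\sqrt{d/N}+K/N+\delta^{1-\gamma}(K/N)^{\gamma}$
\end{tabular}
\end{center}
\caption{Worst-case length of the best $(1-\alpha)$ interval, up to powers of $\log N$, for irreversible rollouts to at most $\rho N$ units (Corollary \ref{cor: rate}). Here $\gamma=\frac1\pi\arcsin\frac{\rho}{2-\rho}$, neighborhoods have size at most $d\le K$, and $\alpha<(1-\rho)/2$.}
\label{table: rates}
\end{table}

Minimax results for a known network or geometry include \citet{leung2022} and \citet{kandiros2026}. Work on unknown or misspecified interference often targets effects defined relative to the design \citep{savje2021,savje2024}, or gives partial identification bounds \citep{schroder2026}. Closest to our setting are \citet{yu2022} and \citet{cortez2022}, who estimate the total effect without the network when outcomes are additive, or polynomials of bounded degree in the treatments. We take from them the idea of extrapolating a rollout curve. Their guarantees deteriorate exponentially with the degree, which for a cascade may be as large as $N$. Other uses of rollouts rely on linear or mean-field models \citep{boyarsky2023,shirani2024}.

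Our extrapolation problem is a relative of the unseen species problem \citep{good1956,orlitsky2016}, which \citet{polyanskiy2019} study by complex analysis. It differs in that a rollout reveals only the first time a unit is reached, and not how many times. The number $2\gamma$ is the classical harmonic measure of a radial slit in the disk \citep{nevanlinna1970}, and related power laws for extrapolating completely monotone functions are found by \citet{brown2024}. To our knowledge, the rates in Table \ref{table: rates} for cascades are new, even in the special case where there is no side information.

Section \ref{sec: formulation} gives an example and states the assumptions. Section \ref{sec: method} constructs the intervals, and Section \ref{sec: lower} gives the lower bounds. Section \ref{sec: signed} allows effects of either sign. All proofs are in the appendices.

\section{Motivating Example and Problem Formulation}\label{sec: formulation}

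\subsection{Motivating Example}

Consider a campaign that informs households about a new product, as in the microfinance study of \citet{banerjee2013}. Informed households tell others, who pass the news on in turn. Each household thus has a set of \emph{sources}, and adopts as soon as one of them is treated. The set is empty if it would never adopt. The analyst has only a survey listing a few friends of each household.

Take a sample of households, and treat all of their listed friends. Then treat half of the rest of the population at random. Suppose that this second step causes a further 30\% of the sample to adopt, which shows that the lists were incomplete. It might be that 60\% of the sample were waiting on one unlisted source, or that 40\% were waiting on either of two. These explanations disagree about full treatment by 20 percentage points. They also disagree about the moment when a quarter of the population had been treated, predicting gains of 15\% and 17.5\%. So the timing of adoptions carries information about the error of the exposure mapping. We will determine how much, when source sets may be of any size and may overlap.

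\subsection{Problem Formulation}

Let $[N]=\{1,\ldots,N\}$. If the units in $X\subset[N]$ are treated, then unit $i$ has outcome $f_i(X)\in[0,1]$, where $f_1,\ldots,f_N$ are fixed and unknown. Larger outcomes are better. The estimand is
\[
\bar\theta=\frac1N\sum_{i=1}^N\theta_i,\qquad \theta_i=f_i([N]).
\]
Subtracting the mean of a baseline survey gives the total effect.

A \emph{rollout} is an increasing sequence of treated sets, starting from $\emptyset$. After each step the analyst may observe every $f_i(X)$, and may use these outcomes and randomization to choose the next set. The rollout has \emph{budget} $\rho$ if it never treats more than $\rho N$ units. This definition assumes that treatment cannot be withdrawn, and that the same functions $f_i$ apply at every survey.

We consider three assumptions, each of which implies the ones before it.

\begin{assumption}[Monotone]\label{as: mon}
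If $X\subset X'$, then $f_i(X)\le f_i(X')$ for all $i$.
\end{assumption}

\begin{assumption}[Diminishing returns]\label{as: dr}
Assumption \ref{as: mon} holds, and for all $i$, $X\subset X'$ and $j\notin X'$,
\[
f_i(X'\cup\{j\})-f_i(X')\le f_i(X\cup\{j\})-f_i(X).
\]
\end{assumption}

\begin{assumption}[Cascades]\label{as: casc}
There are weights $c_{iS}\ge0$, indexed by the nonempty sets $S\subset[N]$, such that
\begin{equation}\label{eq: cascade}
f_i(X)=f_i(\emptyset)+\sum_S c_{iS}\,1\{S\cap X\ne\emptyset\}.
\end{equation}
\end{assumption}

Assumption \ref{as: casc} holds whenever a unit adopts if and only if some treated unit has a path to it in a fixed directed graph. It is preserved by averaging over graphs. By the live-edge representation of \citet{kempe2003}, it therefore covers the independent cascade and linear threshold models, with outcomes either averaged over the live edges or evaluated at one draw of them. It also covers additive models with nonnegative coefficients, and responses such as $1-\exp(-\sum_{j\in X}a_{ij})$ with $a_{ij}\ge0$. Assumption \ref{as: dr} covers further diffusion models \citep{mossel2010}.

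An indispensable unit that happens to go untreated cannot be detected, so individual importance must be limited. Let $P_j$ be the set of units preceding $j$ in a uniformly random ordering. The Shapley value of treatment $j$ for unit $i$ is
\[
\phi_{ij}=\E\big[f_i(P_j\cup\{j\})-f_i(P_j)\big].
\]
Under Assumption \ref{as: mon}, $\phi_{ij}\ge0$ and $\sum_j\phi_{ij}=\theta_i-f_i(\emptyset)\le1$. Under Assumption \ref{as: casc}, $\phi_{ij}=\sum_{S\ni j}c_{iS}/|S|$.

\begin{assumption}\label{as: K}
For a known $K\in[1,N]$, we have $\sum_{i=1}^N\phi_{ij}\le K$ for every $j$.
\end{assumption}

We write $\kappa=K/N$. Assumption \ref{as: K} does not limit the size of a cascade, because redundant sources share the credit for it. For example, let adoption spread through the components of an undirected graph, starting from any treated unit that is responsive. If each component has either no responsive units or at least a fraction $1/K$ of them, then the assumption holds, however large the components are.

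Let $\F_{\rm mon}\supset\F_{\rm dr}\supset\F_{\rm casc}$ be the classes of $f=(f_1,\ldots,f_N)$ satisfying Assumption \ref{as: K} together with Assumption \ref{as: mon}, \ref{as: dr} or \ref{as: casc}, respectively. An interval $\CI$ is \emph{valid} over a class if $\PP(\bar\theta\in\CI)\ge1-\alpha$ for every $f$ in the class. Its length is denoted by $|\CI|$.

\paragraph{Side Information} The analyst supplies neighborhoods $\eta_i\subset[N]$ of size at most $d$, which may overlap arbitrarily. Unit $i$ is called exposed if all of $\eta_i$ is treated. We measure misspecification by
\[
\delta=\frac1N\sum_{i=1}^N\big(\theta_i-f_i(\eta_i)\big),
\]
the part of the effect that is not obtained by treating each unit's own neighborhood. If each $f_i$ depends only on the treatments in $\eta_i$, then $\delta=0$. If every $\eta_i$ is empty, then $\delta$ is the total effect. Nothing is assumed about $\delta$.

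\section{Methodology}\label{sec: method}

The method has three parts.
\begin{enumerate}
\item Section \ref{sec: design} exposes a random sample of units, and then treats other units at random. Any later gain in the sample is due to misspecification.
\item Section \ref{sec: dr} uses the size of this gain to bound the effect that remains.
\item Section \ref{sec: casc} uses its timing to estimate the effect that remains.
\end{enumerate}
Throughout, $\rho\in(0,1)$, $q=1-\rho$, and
\begin{equation}\label{eq: gamma}
\gamma=\frac1\pi\arcsin\frac{\rho}{2-\rho}=\frac12-\frac2\pi\arctan\sqrt q\ \in\ \big(0,\tfrac12\big).
\end{equation}
The symbols $C$ and $c_*$ denote positive constants depending only on $\rho$ and $\alpha$, whose values may change from line to line. The constants $C$ in the upper bounds are bounded for $\rho$ in compact subsets of $(0,1)$.

\subsection{Rollout Design}\label{sec: design}

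First, draw units $I_1,\ldots,I_m$ uniformly with replacement, and treat $A=\bigcup_a\eta_{I_a}$. This resembles the ego-cluster design of \citet{saintjacques2019}. Second, draw independent $U_1,\ldots,U_N$ uniformly on $(0,1)$, and let $B_t=\{j:U_j\le t\}$. At time $t\in[0,\rho]$ the treated set is $A\cup B_t$. On average, at most $md+\rho N$ units are treated. Let
\[
\bar Y(t)=\frac1m\sum_{a=1}^m f_{I_a}(A\cup B_t),\qquad G(t)=\bar Y(t)-\bar Y(0)
\]
denote the mean outcome of the sample and its gain since the first stage. We will also use
\[
e_m=\sqrt{\frac{\log(6/\alpha)}{2m}},\qquad \kappa_m=\max\left\{8\kappa,\ \frac{\log(24m/\alpha)}{m}\right\}.
\]

\subsection{An Interval under Diminishing Returns}\label{sec: dr}

Under diminishing returns, treating a fraction $\rho$ of the units realizes, on average, at least a fraction $\rho$ of the remaining effect. With $v=3\kappa_m/(4\alpha)$, this leads to
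\[
\CI^{\rm dr}=\left[\bar Y(\rho)-e_m,\ \ \bar Y(0)+\frac1\rho\Big(\sqrt{G(\rho)+v}+\sqrt v\Big)^2+e_m\right].
\]

\begin{theorem}\label{th: dr}
For any neighborhoods and any $m\ge1$, $\CI^{\rm dr}$ is valid over $\F_{\rm dr}$. For every $f\in\F_{\rm dr}$,
\[
\E|\CI^{\rm dr}|\le 2e_m+\frac{2\delta+3\kappa_m/\alpha}{\rho}.
\]
\end{theorem}

The lower endpoint is the analogue of the bound in \citet{choi2018}, and needs only Assumption \ref{as: mon}. The upper endpoint shows when that bound is nearly tight.

\subsection{An Interval under Cascades}\label{sec: casc}

Given the sample, Assumption \ref{as: casc} implies that the expected gain has the form
\[
\mu_c(t)=\sum_{k\ge1}c_k\big(1-(1-t)^k\big),
\]
where $c_k$ is the weight on source sets of size $k$ that the first stage missed. We observe this curve with noise on $[0,\rho]$, and need its value $\mu_c(1)=\sum_kc_k$.

Let $\ell=\max\{1,\frac14\log(1/\kappa_m)\}$ and $W=\lceil\ell\log(4\ell)\rceil$. We survey the sample at time $0$ and at the times $t_W<\cdots<t_1<t_0=\rho$ given by
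\begin{equation}\label{eq: waves}
t_w=t(w/\ell),\qquad t(s)=\frac{\rho}{\cosh^2s+q\sinh^2s}.
\end{equation}
For example, $\kappa_m=10^{-4}$ gives seven waves. Let $p_0=\frac12$ and $p_w=\frac1{2\ell}e^{-w/\ell}$ for $w\ge1$, so that $\sum_wp_w\le1$. The fit of a sequence $c$ is measured by
\[
Q(c)=\sum_{w=0}^Wp_w\,t_w\big(G(t_w)-\mu_c(t_w)\big)^2.
\]
Let $r_-$ and $r_+$ be the infimum and supremum of $\sum_kc_k$ subject to
\begin{equation}\label{eq: feasible}
c_k\ge0,\qquad \sum_kc_k\le1,\qquad Q(c)\le\frac{3\kappa_m}{\alpha}\sum_kc_k .
\end{equation}
These constraints are convex. If they are infeasible, let $r_-=r_+=0$. The interval is
\[
\CI^{\rm casc}=\big[\bar Y(0)+r_--e_m,\ \ \bar Y(0)+r_++e_m\big].
\]

\begin{theorem}\label{th: casc}
For any neighborhoods and any $m\ge1$, $\CI^{\rm casc}$ is valid over $\F_{\rm casc}$. For every $f\in\F_{\rm casc}$,
\[
\E|\CI^{\rm casc}|\le 2e_m+C\big(\kappa_m+\delta^{1-\gamma}\kappa_m^{\gamma}\big).
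\]
\end{theorem}

Thus the interval shrinks whenever $m\to\infty$ and $K=o(N)$, however poor the neighborhoods are. If $\delta=0$ and $\kappa=O(m^{-1/2})$, its length is of order $m^{-1/2}$, as it would be if the mapping were assumed correct.

\subsection{Discussion}

\paragraph{Measurement Error} Suppose that the measurements carry additive errors which, given the design, are uncorrelated with mean zero and variance at most $\sigma^2$. Add $6\sigma^2/(\alpha m)$ to the bound on $Q$ in \eqref{eq: feasible}, and replace $e_m$ by $\sqrt{3(1/4+\sigma^2)/(\alpha m)}$. Appendix \ref{app: upper} shows that the interval remains valid, with length at most
\begin{equation}\label{eq: noise}
2e_m+CM^{1-2\gamma}\Big(\kappa_mM+\frac{\sigma^2}{m}\Big)^{\gamma},\qquad M=\min\Big\{1,\ |G(\rho)|+\kappa_m+\frac{\sigma}{\sqrt m}\Big\}.
\end{equation}
For fixed $\sigma$, the rates at $\delta=0$ and $\delta=1$ are unchanged. We do not claim optimality of \eqref{eq: noise} in between.

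\paragraph{Limitations} We do not allow time trends, and cascades must settle between surveys. The constants are conservative, and we have not tried to optimize them. Also, Assumption \ref{as: casc} describes benefit that spreads from treated units. It does not describe harm that spreads from untreated units, as in the reinfection example of \citet{choi2018}. Part 1 of Theorem \ref{th: lower} is proved with an example of that second kind.

\section{Can any other rollout do better?}\label{sec: lower}

\subsection{Lower Bounds}

The next theorem applies to every rollout, including those that treat one unit at a time, survey the whole population after each step, and adapt to the results.

\begin{theorem}\label{th: lower}
Let $\alpha<(1-\rho)/2$, and let $N$ exceed a constant depending on $\rho$ and $\alpha$. Fix $\delta_0\in[0,1]$, any neighborhoods, any rollout with budget $\rho$, and any interval that is valid over a class $\F$. Then $\sup\{\E|\CI|:f\in\F,\ \delta\le\delta_0\}$ is at least
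\begin{enumerate}
\item $c_*$, if $\F=\F_{\rm mon}$;
\item $c_*(\kappa+\delta_0)$, if $\F=\F_{\rm dr}$;
\item $c_*\big(\kappa+\delta_0^{1-\gamma}\kappa^\gamma(\log N)^{-6}\big)$, if $\F=\F_{\rm casc}$.
\end{enumerate}
Moreover, for each integer $d\in[1,K]$ there are neighborhoods of size at most $d$ for which the supremum is also at least $c_*\sqrt{d/N}$, in all three cases.
\end{theorem}

Combining the upper and lower bounds gives our main result. Let
\[
R_{\rm dr}(\delta)=\sqrt{d/N}+\kappa+\delta,\qquad R_{\rm casc}(\delta)=\sqrt{d/N}+\kappa+\delta^{1-\gamma}\kappa^\gamma .
\]

\begin{corollary}\label{cor: rate}
Let $\alpha<(1-\rho)/2$ and $1\le d\le K$, and let $N$ exceed a constant depending on $\rho$ and $\alpha$. Let $(\F,R)$ be either $(\F_{\rm dr},R_{\rm dr})$ or $(\F_{\rm casc},R_{\rm casc})$.
\begin{enumerate}
\item For all neighborhoods of size at most $d$, there are a rollout with budget $\rho$ and an interval valid over $\F$ such that $\E|\CI|\le C(\log N)^2R(\delta)$ for every $f\in\F$.
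\item For some such neighborhoods, and every $\delta_0\in[0,1]$, every rollout with budget $\rho$ and every interval valid over $\F$ satisfy
\[
\sup\{\E|\CI|:f\in\F,\ \delta\le\delta_0\}\ge c_*(\log N)^{-6}R(\delta_0).
\]
\end{enumerate}
\end{corollary}

\subsection{Discussion}

\paragraph{Value of the Mapping} Let $d$ and $K$ be bounded, and ignore logarithms. A useless mapping gives length $N^{-\gamma}$, while a correct one gives $N^{-1/2}$. For $\rho=0.1,\ 0.25,\ 0.5$ and $0.75$, the exponent $\gamma$ is about $0.017,\ 0.046,\ 0.108$ and $0.205$. So consistency does not require a network, but useful worst-case precision at a moderate budget does require a good one. In this regime, there is no loss of rate from declining to assume that the network is correct.

\paragraph{Number of Waves} Our design uses $O(\log N\log\log N)$ waves, which is close to necessary. Fix $\delta_0>0$ and $K$, and suppose that surveys are taken after only $o(\log N)$ waves, whose sizes are set in advance. Then the lower bound for $\F_{\rm casc}$ improves to $N^{-o(1)}$; see the end of Appendix \ref{app: lower}.

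\section{What can be learned without monotonicity?}\label{sec: signed}

Nonnegative weights allow a small observed gain to certify a small remaining effect. They are not needed for consistency. Suppose that \eqref{eq: cascade} holds with weights of either sign, and that for known $V\ge1$ and $K$,
\begin{equation}\label{eq: signed}
\sum_S|c_{iS}|\le V\quad\text{for all }i,\qquad \sum_{i=1}^N\sum_{S\ni j}\frac{|c_{iS}|}{|S|}\le K\quad\text{for all }j.
\end{equation}
For example, $f_i$ may be any $[0,1]$-valued function of whether each of $\beta$ source sets contains a treated unit. Expanding this function in products of the indicators $1\{S\cap X=\emptyset\}$ gives \eqref{eq: cascade} with $\sum_S|c_{iS}|\le3^\beta$. This allows competing cascades, and adoption that requires several cascades at once.

Omit the first stage, let $\bar Y(t)$ be the mean outcome of all $N$ units, and define the waves using $\kappa$ in place of $\kappa_m$. Let $\CI^{\rm sgn}$ be the set of values $\bar Y(0)+\sum_kc_k$ over all real sequences with $\sum_k|c_k|\le V$ and $Q(c)\le\kappa V/\alpha$.

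\begin{theorem}\label{th: signed}
Under \eqref{eq: cascade} and \eqref{eq: signed}, $\PP(\bar\theta\in\CI^{\rm sgn})\ge1-\alpha$, and always $|\CI^{\rm sgn}|\le CV\kappa^\gamma$.
\end{theorem}

This class contains $\F_{\rm casc}$. By Theorem \ref{th: lower} with $\delta_0=1$, no rollout with budget $\rho$ has a larger exponent when $\alpha<(1-\rho)/2$.

\appendix
\section*{Supplemental Materials}

\section{Proof of Theorems \ref{th: dr}, \ref{th: casc} and \ref{th: signed}}\label{app: upper}

Define the following functions of the sample:
\[
\tilde\theta=\frac1m\sum_a\theta_{I_a},\qquad \hat\phi_j=\frac1m\sum_a\phi_{I_aj},\qquad g(B)=\frac1m\sum_a\big(f_{I_a}(A\cup B)-f_{I_a}(A)\big).
\]
Let $r=g([N])$ denote the effect that remains after the first stage. Then $G(t)=g(B_t)$ and $\tilde\theta=\bar Y(0)+r$. We need three lemmas, whose proofs are in Section \ref{sec: lemmas}.

\begin{lemma}\label{le: sample}
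Under Assumptions \ref{as: mon} and \ref{as: K}, $0\le G(\rho)\le r\le1$ and $\E r\le\delta$. Each of the events $\{|\tilde\theta-\bar\theta|>e_m\}$ and $\{\max_j\hat\phi_j>\kappa_m\}$ has probability at most $\alpha/3$.
\end{lemma}

\begin{lemma}\label{le: variance}
Given real weights $\hat c_S$, let $\psi_j=\sum_{S\ni j}|\hat c_S|/|S|$. For $t\in(0,1)$,
\[
\Var\Big(\sum_S\hat c_S1\{S\cap B_t\ne\emptyset\}\Big)\le\frac1t\,\big(\max_j\psi_j\big)\sum_S|\hat c_S|.
\]
\end{lemma}

\begin{lemma}\label{le: extrapolate}
Let $\Delta=(\Delta_k)_{k\ge1}$ be real with $\sum_k|\Delta_k|\le M$, and let $\varepsilon^2=\sum_{w=0}^Wp_wt_w\mu_\Delta(t_w)^2$. Then
\[
\Big|\sum_k\Delta_k\Big|\le CM^{1-2\gamma}\big(\varepsilon+Me^{-2\ell}\big)^{2\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th: dr}]
Condition on a sample with $\max_j\hat\phi_j\le\kappa_m$. Let $\psi_j=\E[g(P_j\cup\{j\})-g(P_j)]$, the expectation being over the ordering. Then $\sum_j\psi_j=r$, and Assumption \ref{as: dr} gives $0\le\psi_j\le\hat\phi_j$. As in \citet{shapley1971}, for every ordering and every set $B$,
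\[
g(B)=\sum_{j\in B}\big[g((P_j\cap B)\cup\{j\})-g(P_j\cap B)\big]\ge\sum_{j\in B}\big[g(P_j\cup\{j\})-g(P_j)\big].
\]
Averaging over orderings gives $G(\rho)\ge\sum_j\psi_j1\{U_j\le\rho\}$. The right side has mean $\rho r$ and variance at most $\rho\kappa_mr$. By Chebyshev's inequality, with probability at least $1-\alpha/3$,
\[
G(\rho)\ge\rho r-2\sqrt{v\rho r},\qquad\text{and hence}\qquad\sqrt{\rho r}\le\sqrt{G(\rho)+v}+\sqrt v.
\]
Since $\bar Y(\rho)\le\tilde\theta=\bar Y(0)+r$, validity follows from Lemma \ref{le: sample} and a union bound. The length is at most $2e_m+(2G(\rho)+4v)/\rho$, and $\E G(\rho)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: casc}]
We treat coverage and length separately.
\begin{enumerate}
\item Condition on a sample with $\max_j\hat\phi_j\le\kappa_m$. Let $\hat c_S=\frac1m\sum_ac_{I_aS}$ if $S\cap A=\emptyset$, and let $\hat c_S=0$ otherwise. Then $g(B)=\sum_S\hat c_S1\{S\cap B\ne\emptyset\}$, with $\sum_S\hat c_S=r$ and $\sum_{S\ni j}\hat c_S/|S|\le\hat\phi_j$.

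Let $c^\circ_k=\sum_{|S|=k}\hat c_S$. Then $G(t)$ has mean $\mu_{c^\circ}(t)$, and by Lemma \ref{le: variance} its variance is at most $\kappa_mr/t$. So $\E Q(c^\circ)\le\kappa_mr$. By Markov's inequality, $c^\circ$ satisfies \eqref{eq: feasible} with probability at least $1-\alpha/3$, in which case $r_-\le r\le r_+$. Validity follows from Lemma \ref{le: sample}.

\item Let $c$ satisfy \eqref{eq: feasible}, and let $r'=\sum_kc_k$. Nonnegativity gives $\mu_c(\rho)\ge\rho r'$. Using only the term $w=0$ of $Q$,
\[
\rho r'\le G(\rho)+\sqrt{6\kappa_mr'/(\alpha\rho)}.
\]
It follows that $r'\le CM$, where $M=\min\{1,G(\rho)+\kappa_m\}$.

Now let $\Delta$ be the difference of two feasible sequences. Then $\sum_k|\Delta_k|\le CM$, and the triangle inequality gives $\varepsilon\le C\sqrt{\kappa_mM}$ in Lemma \ref{le: extrapolate}. Our choice of $\ell$ gives $e^{-2\ell}\le\sqrt{\kappa_m}$, so that $Me^{-2\ell}\le\sqrt{\kappa_mM}$. Therefore
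\[
r_+-r_-\le CM^{1-2\gamma}(\kappa_mM)^\gamma=CM^{1-\gamma}\kappa_m^\gamma .
\]
Since $\E M\le\delta+\kappa_m$, Jensen's inequality gives $\E M^{1-\gamma}\le\delta^{1-\gamma}+\kappa_m^{1-\gamma}$, which completes the proof.\qedhere
\end{enumerate}
\end{proof}

With measurement error, the conditional variance of $G(t)$ increases by at most $2\sigma^2/m$, so that $\E Q(c^\circ)\le\kappa_mr+2\sigma^2/m$. Also, $\bar Y(0)+r$ has mean $\bar\theta$ and variance at most $(1/4+\sigma^2)/m$. Step 1 then gives validity, using Chebyshev's inequality for $e_m$. In step 2 we obtain $r'\le CM$ and $\varepsilon^2\le C(\kappa_mM+\sigma^2/m)$, with $M$ as in \eqref{eq: noise}. This proves \eqref{eq: noise}.

\begin{proof}[Proof of Theorem \ref{th: signed}]
Let $\hat c_S=\frac1N\sum_ic_{iS}$ and $c^\circ_k=\sum_{|S|=k}\hat c_S$. Then $\bar\theta=\bar Y(0)+\sum_kc_k^\circ$ and $\sum_k|c^\circ_k|\le V$. Lemma \ref{le: variance} and \eqref{eq: signed} give $\E Q(c^\circ)\le\kappa V$, so coverage follows from Markov's inequality. For the length, apply Lemma \ref{le: extrapolate} to the difference of two feasible sequences, with $M=2V$, $\varepsilon\le2\sqrt{\kappa V/\alpha}$ and $e^{-2\ell}\le\sqrt\kappa$.
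\end{proof}

\subsection{Proof of Lemmas \ref{le: sample}, \ref{le: variance} and \ref{le: extrapolate}}\label{sec: lemmas}

We use the following form of Chernoff's bound. A sum of independent $[0,1]$-valued variables with total mean at most $\mu$ exceeds $x\ge\mu$ with probability at most $(e\mu/x)^x$.

\begin{proof}[Proof of Lemma \ref{le: sample}]
Monotonicity gives $0\le G(\rho)\le r\le\frac1m\sum_a(\theta_{I_a}-f_{I_a}(\eta_{I_a}))$. The last quantity is at most $1$ and has mean $\delta$. The bound for $\tilde\theta$ is Hoeffding's inequality.

Let $\bar\phi_j=\E\hat\phi_j$, so that $\bar\phi_j\le\kappa\le\kappa_m/e^2$ and $\sum_j\bar\phi_j\le1$. Since $m\kappa_m\ge1$,
\[
\sum_j\PP(\hat\phi_j>\kappa_m)\le\sum_j\Big(\frac{e\bar\phi_j}{\kappa_m}\Big)^{m\kappa_m}\le\sum_j\frac{e\bar\phi_j}{\kappa_m}\,e^{1-m\kappa_m}\le e^2m\,e^{-m\kappa_m}\le\frac\alpha3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le: variance}]
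Let $z=1-t$. The covariance between the indicators for $S$ and $S'$ is
\[
z^{|S\cup S'|}\big(1-z^{|S\cap S'|}\big),
\]
which lies between $0$ and $z^{|S|/2}z^{|S'|/2}\,t\,|S\cap S'|$. Since $z^{k/2}\le e^{-kt/2}\le1/(kt)$, the variance is at most
\[
t\sum_j\Big(\sum_{S\ni j}|\hat c_S|z^{|S|/2}\Big)^2\le\frac1t\sum_j\psi_j^2 .
\]
Finally, $\sum_j\psi_j=\sum_S|\hat c_S|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le: extrapolate}]
We move the problem to a strip in which the waves are equally spaced, a standard device in sinc approximation \citep{stenger1993}. In this proof ${\rm i}=\sqrt{-1}$.
\begin{enumerate}
\item The function $t(s)$ in \eqref{eq: waves} satisfies
\[
1-t(s)=\frac{q+\tanh^2s}{1+q\tanh^2s}.
\]
On the strip $|\operatorname{Im}s|\le\pi/4$ we have $|\tanh s|\le1$, and hence $|1-t(s)|\le1$. The even function
\[
H(s)=\mu_\Delta(t(s))\,e^{-\cosh s}
\]
is therefore analytic inside the strip and continuous on its closure, with $|H(x+{\rm i}y)|\le2Me^{-\cosh(x)/\sqrt2}$. Let $b=\arctan\sqrt q<\pi/4$. Then $t({\rm i}b)=1$, so $H({\rm i}b)=e^{-\cos b}\sum_k\Delta_k$.

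Let $\hat H(u)=\int_{\mathbb R}H(s)e^{-{\rm i}us}\,ds$. Shifting the contour to an edge of the strip gives
\begin{equation}\label{eq: decay}
|\hat H(u)|\le CMe^{-\pi|u|/4}.
\end{equation}

\item We next show that $|\hat H(u)|\le C\varepsilon'$ for all real $u$, where $\varepsilon'=\varepsilon+Me^{-2\ell}$. For $|u|\ge\pi\ell$ this follows from \eqref{eq: decay}, since $\pi^2/4>2$. For $|u|<\pi\ell$, we use the Poisson summation formula
\[
\frac1\ell\sum_{w\in\mathbb Z}H(w/\ell)e^{-{\rm i}uw/\ell}=\sum_{k\in\mathbb Z}\hat H(u+2\pi\ell k).
\]
By \eqref{eq: decay}, the terms with $k\ne0$ contribute at most $CMe^{-2\ell}$. The terms with $|w|>W$ contribute at most
\[
4M\int_{W/\ell}^\infty e^{-\cosh s}\,ds\le CMe^{-\cosh(W/\ell)}\le CMe^{-2\ell},
\]
because $\cosh(x+y)\ge\cosh x+y^2/2$ for $x,y\ge0$, and $e^{W/\ell}\ge4\ell$.

For $0\le w\le W$ we have $p_w\ge e^{-w/\ell}/(2\ell)$ and $t_w\ge\rho e^{-2w/\ell}$. By the Cauchy--Schwarz inequality, the remaining terms satisfy
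\[
\frac1\ell\sum_{|w|\le W}|H(w/\ell)|\le2\varepsilon\left(\frac{2}{\rho\ell}\sum_{w\ge0}e^{3w/\ell-2\cosh(w/\ell)}\right)^{1/2}\le C\varepsilon,
\]
uniformly in $\ell\ge1$. This proves the claim.

\item The lemma is trivial if $\varepsilon'\ge M$, so assume $\varepsilon'<M$. By \eqref{eq: decay}, the Fourier inversion formula extends analytically to the open strip. Thus
\[
|H({\rm i}b)|\le C\int_0^\infty\min\{\varepsilon',Me^{-\pi u/4}\}\,e^{bu}\,du .
\]
Splitting the integral at $u=\frac4\pi\log(M/\varepsilon')$ bounds it by
\[
\Big(\frac1b+\frac1{\pi/4-b}\Big)M^{4b/\pi}(\varepsilon')^{1-4b/\pi}.
\]
By \eqref{eq: gamma}, $1-4b/\pi=2\gamma$.\qedhere
\end{enumerate}
\end{proof}

\section{Proof of Theorem \ref{th: lower}}\label{app: lower}

The main step uses a power series that is nearly flat on $[q,1]$ but comparatively large at $0$.

\begin{lemma}\label{le: extremal}
For all $L$ exceeding a constant depending on $\rho$, there is a real power series $\Delta(z)=\sum_{k\ge0}\Delta_kz^k$ with
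\[
\sum_k|\Delta_k|\le2\sqrt L,\qquad\Delta(1)=0,\qquad\Delta_0\ge\frac{e^{-2\gamma L}}{10},\qquad\sup_{[q,1]}|\Delta'|\le\frac2\rho L^4e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=1-1/L$ and $q_1=\lambda q$, and define
\[
y(z)=\frac{z-q_1}{1-q_1z},\qquad F(z)=e^{-L}\cos\Big(\frac{4L}{\pi}\artanh\sqrt{y(z)}\Big).
\]
The map $y$ preserves the unit disk. The function $\artanh$ is odd, and maps the disk onto the strip $|\operatorname{Im}s|<\pi/4$. Since cosine is even, $F$ does not depend on the choice of square root, and is analytic in the disk. It has real Taylor coefficients $F_k$, and $|F|\le e^{-L}\cosh L\le1$, so that $\sum_kF_k^2\le1$.

Let $\Delta(z)=F(\lambda z)-F(\lambda)$. Then $\Delta(1)=0$, and the Cauchy--Schwarz inequality gives $\sum_k|\Delta_k|\le(1-\lambda^2)^{-1/2}+1\le2\sqrt L$.

Since $y(0)=-q_1$ and $\arctan\sqrt{q_1}\ge\arctan\sqrt q-1/L$,
\[
F(0)=e^{-L}\cosh\Big(\frac{4L}\pi\arctan\sqrt{q_1}\Big)\ge\tfrac12e^{-4/\pi}e^{-2\gamma L}\ge\tfrac18e^{-2\gamma L}.
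\]
Also $|F(\lambda)|\le e^{-L}$, because $y(\lambda)\ge0$. As $2\gamma<1$, the bound on $\Delta_0$ follows for large $L$.

For $z\in[q_1,\lambda]$ we have $y\ge0$, $1-y\ge1-z\ge1/L$, and $0\le y'\le2/\rho$. The function $h(y)=\artanh\sqrt y$ satisfies $h\le\sqrt y/(1-y)$ and $h'=1/(2\sqrt y(1-y))$. Using $|\sin x|\le|x|$,
\[
|F'(z)|\le e^{-L}\Big(\frac{4L}\pi\Big)^2h\,h'\,y'\le e^{-L}\cdot\frac{16L^2}{\pi^2}\cdot\frac{L^2}{2}\cdot\frac2\rho\le\frac2\rho L^4e^{-L}.
\]
This gives the bound on $\Delta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: lower}]
There are five constructions. All have $f_i(\emptyset)=0$, so that $\delta\le\bar\theta$ for any neighborhoods. The last three lie in $\F_{\rm casc}$, and hence give lower bounds for the two larger classes as well.

\medskip\noindent\emph{1. Monotone outcomes.} Compare $f_i\equiv0$ with $f_i(X)=1\{X=[N]\}$. Both belong to $\F_{\rm mon}$, and they produce the same data. Under $f\equiv0$ the interval must therefore contain both $0$ and $1$ with probability at least $1-2\alpha$.

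\medskip\noindent\emph{2. The term $\delta_0$.} Compare $f_i(X)=\delta_0|X|/N$ with $f_i(X)=\delta_0\min\{|X|/N,\rho\}$. Both belong to $\F_{\rm dr}$ and have $\delta\le\delta_0$, and they produce the same data. So $\E|\CI|\ge(1-2\alpha)q\delta_0$.

\medskip\noindent\emph{3. The term $\kappa$.} Compare $f\equiv0$ with $f_i(X)=\kappa1\{J\in X\}$, where $J$ is uniform on $[N]$. Given the rollout under $f\equiv0$, unit $J$ goes untreated with probability at least $q$, and then the two rollouts coincide. Writing $\PP_0$ for probability under $f\equiv0$, validity requires $q\,\PP_0(\kappa\notin\CI)\le\alpha$. Hence $\PP_0(\{0,\kappa\}\subset\CI)\ge1-\alpha-\alpha/q$, which is positive because $\alpha<q/2$.

\medskip\noindent\emph{4. The term $\delta_0^{1-\gamma}\kappa^\gamma$.} By construction 3, we may assume $\delta_0\ge\kappa$. Let
\[
n=\lfloor(\delta_0/\kappa)\log N\rfloor,\qquad L=\tfrac12\log n+5\log\log n .
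\]
Then $\log N-1\le n\le N\log N$, so the $o(1)$ terms below are uniform in $\delta_0$ and $K$. Take $\Delta$ from Lemma \ref{le: extremal}. The positive and negative parts of the sequence $(\Delta_k/(2\sqrt L))_{k\ge0}$ have equal mass, which is at most $\frac12$. Complete each to a probability distribution by adding the missing mass at $k=1$, and call the results $\nu^+$ and $\nu^-$.

For either sign, draw $k_1,\ldots,k_n$ independently from $\nu^\pm$. Let $S_l$ be the set of values taken by $k_l$ independent uniform draws from $[N]$. For all $i$, put
\[
f_i(X)=\frac{\kappa}{8\log N}\sum_{l=1}^n1\{S_l\cap X\ne\emptyset\}.
\]
We establish three properties of these two priors.

\begin{enumerate}
\item[(a)] \emph{With probability $1-o(1)$, $f\in\F_{\rm casc}$ and $\delta\le\delta_0$.} We always have $f_i\le\delta_0/8$. Moreover,
\[
\sum_i\phi_{ij}=\frac{K}{8\log N}\sum_{l:\,j\in S_l}\frac1{|S_l|}.
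\]
The contributions of the $n$ sets are independent and lie in $[0,1]$. By symmetry their total mean is at most $n/N\le\log N$. Chernoff's bound and a union bound over $j$ show that Assumption \ref{as: K} fails with probability at most $N(e/8)^{8\log N}\le N^{-7}$.

\item[(b)] \emph{The laws of the data are at total variation distance $o(1)$.} It only helps the analyst to treat exactly $\lfloor\rho N\rfloor$ units, one at a time, and to learn at each step which sets $S_l$ are hit for the first time. Fix the analyst's own randomization. The data are then determined by the vector $\tau=(\tau_1,\ldots,\tau_n)$ of first hitting steps, where $\tau_l=\infty$ if $S_l$ is never hit.

Each candidate value of $\tau$ determines an order of treatment, and that value occurs exactly when the sets have those hitting steps under that fixed order. By symmetry, the probability of this event does not depend on the order. So the $\tau_l$ are independent and identically distributed, as they would be without adaptation.

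Each $\tau_l$ has the law of $\lceil NT\rceil$, censored above $\lfloor\rho N\rfloor$, where $T$ is the minimum of $k_l$ uniform variables on $(0,1)$, and $T=\infty$ if $k_l=0$. It is therefore enough to compare the laws of $T$ censored above $\rho$. We have $\PP(T>t)=\sum_k\nu^\pm_k(1-t)^k$. Since $\nu_1^\pm\ge\frac12$, both laws have density at least $\frac12$ on $[0,\rho]$, and censoring probability at least $q/2$. By Lemma \ref{le: extremal}, the densities and the censoring probabilities differ by at most $CL^4e^{-L}$. The $\chi^2$ divergence is thus at most $CL^8e^{-2L}=o(1/n)$, which proves the claim for $n$ independent copies.

\item[(c)] \emph{The estimands are separated.} The estimand $\bar\theta$ is $\kappa/(8\log N)$ times a binomial variable with parameters $n$ and $1-\nu_0^\pm$. Its two prior means differ by
\[
D=\frac{\kappa n}{8\log N}\cdot\frac{\Delta_0}{2\sqrt L}\ge c_*\delta_0\,n^{-\gamma}(\log n)^{-10\gamma-1/2}\ge c_*\delta_0^{1-\gamma}\kappa^\gamma(\log N)^{-6},
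\]
where we used $11\gamma+\frac12\le6$. Its prior standard deviations are at most $\delta_0n^{-1/2}$, which is $o(D)$ because $\gamma<\frac12$.
\end{enumerate}

By (a), (c) and validity, under each prior the interval comes within $D/4$ of that prior's mean with probability at least $1-\alpha-o(1)$. By (b), under $\nu^+$ it comes within $D/4$ of both means with probability at least $1-2\alpha-o(1)$, and then $|\CI|\ge D/2$. Using (a) once more, some $f\in\F_{\rm casc}$ with $\delta\le\delta_0$ has $\E|\CI|\ge c_*D$.

\medskip\noindent\emph{5. The term $\sqrt{d/N}$.} Now let $n=\lfloor N/d\rfloor$. Form $n$ disjoint blocks of size $d$, and let $\eta_i$ be the block containing $i$. Leftover units have $\eta_i=\emptyset$ and $f_i\equiv0$. If $n$ is below a constant depending on $\rho$ and $\alpha$, then $\sqrt{d/N}\le Cd/N\le C\kappa$, and construction 3 applies. So assume that $n$ is large.

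Make each block active independently with probability $p=q/8$. In an active block choose one member $J$ uniformly, and let $f_i(X)=1\{J\in X\}$ for all members $i$. In the other blocks let $f_i\equiv0$. Since $d\le K$, we have $f\in\F_{\rm casc}$, and $\delta=0$.

Let $u_l$ be the final untreated fraction of block $l$. Then $\sum_lu_l\ge n-\rho(n+1)\ge3qn/4$, so at least $qn/2$ blocks have $u_l\ge q/4$. By Chebyshev's inequality, at most $qn/4$ blocks are active, except with probability at most $8/(qn)$. Outside this event, at least $qn/4$ blocks have $u_l\ge q/4$ and show no adoption.

Given the analyst's randomization, observing a particular history places a separate constraint on each block. The blocks are therefore independent under the posterior. Each of the blocks just identified is active with posterior probability $pu_l/(1-p+pu_l)\in[q^2/32,\,1/8]$. By the standard bound on the atoms of a sum of independent Bernoulli variables, each value of $\bar\theta$ then has posterior probability at most $C/\sqrt n$. These values are spaced $d/N$ apart, so validity requires
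\[
1-\alpha\le\frac8{qn}+\frac{C}{\sqrt n}\Big(\frac Nd\,\E|\CI|+1\Big),
\]
where the expectation includes the prior. Hence $\E|\CI|\ge c_*\sqrt{d/N}$ for some $f$ in its support.
\end{proof}

For the claim about the number of waves, let the surveys take place after $n_1,\ldots,n_{W'}$ treatments, where $W'=o(\log N)$. In construction 4, replace $\Delta(z)/(2\sqrt L)$ by
\[
2^{-W'-1}(z-1)\prod_{w=1}^{W'}\big(z-1+n_w/N\big).
\]
Its coefficients have absolute sum at most $1$, and it vanishes at $z=1$ and at every surveyed value $z=1-n_w/N$. So the wave in which a set is first hit has the same law under both priors. The constant coefficient has modulus at least $\frac12(q/2)^{W'}=N^{-o(1)}$. For fixed $\delta_0>0$ and $K$, steps (a) and (c) then give a lower bound of $N^{-o(1)}$.

\section{Proof of Corollary \ref{cor: rate}}

\begin{proof}
Part 2 is Theorem \ref{th: lower}, applied to the block neighborhoods of construction 5.

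For part 1, let $m=\lfloor N/(2d\log N)\rfloor$ and $\rho'=\rho-1/\log N$. If $m=0$, then $\sqrt{d/N}\ge(2\log N)^{-1/2}$, and the interval $[0,1]$ suffices. Otherwise use the design of Section \ref{sec: design} with parameters $m$ and $\rho'$. If the random draws would exceed the budget $\rho N$, treat no one and report $[0,1]$. This cannot reduce coverage, and by Hoeffding's inequality it happens with probability at most $\exp(-N/(2\log^2N))$.

Since $d\le K$, we have $e_m\le C\sqrt{d\log N/N}$ and $\kappa_m\le C\kappa\log^2N$. For $\F_{\rm dr}$ the result now follows from Theorem \ref{th: dr}. For $\F_{\rm casc}$, Theorem \ref{th: casc} gives the result with $\gamma$ replaced by its value $\gamma'$ at $\rho'$, where $0\le\gamma-\gamma'\le C/\log N$. Since $\delta/\kappa\le N$,
\[
\delta^{1-\gamma'}\kappa^{\gamma'}\le N^{\gamma-\gamma'}\,\delta^{1-\gamma}\kappa^\gamma\le C\delta^{1-\gamma}\kappa^\gamma,
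\]
which completes the proof.
\end{proof}

\end{document}
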